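\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\bth}{\bar\theta}
\newcommand{\avg}{\operatorname{avg}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{open}{Problem}

\begin{document}

\title[An $H$-theorem and a coarsening law for self-attention]
{An $H$-theorem and a coarsening law for self-attention on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Transformers, self-attention, metastability, coarsening, Liouville equation}

\begin{abstract}
We determine the lifetime of the clusters that unnormalized self-attention forms from $n$ uniformly random tokens on the circle, at inverse temperature $\beta$. For $1\ll n\ll\beta/\log\beta$, a range in which the tokens need not be separated at all, between $\pi/r$ and $2\pi/r$ clusters remain at depth $e^{\beta(1-\cos r)}$, to leading order. The last two are nearly antipodal, and they merge at depth $e^{(2+o(1))\beta}$. The main tool is an explicit measure on configuration space which the flow expands, at every temperature and for any number of tokens.
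\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Outline}

In the model of Transformers developed by Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR}, tokens are particles on a sphere, depth is time, and self-attention is an attraction of range $\beta^{-1/2}$. Almost every configuration ends in a single cluster: see \cite{MTG,CRMB} for spheres of dimension at least two, and \cite{PRY} for the circle. These theorems do not say at which depth this happens. In simulations started from uniformly random tokens on the circle, several clusters survive for a very long time. The authors of \cite{GLPR} ask for a proof of this \emph{metastability} (their Problem~1), and suggest the coarsening bounds of Kohn and Otto \cite{KO} as a starting point. Separately, they ask what the \emph{Liouville equation} says about the two-point function of such tokens (their Section~8). We use the second question to answer the first.

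Existing results describe particular stages of the evolution. Geshkovski, Koubbi, Polyanskiy and Rigollet \cite{GKPR} prove that well-separated groups stay apart for an exponentially long time, and they follow successive mergers for well-prepared data in a modified model. They point out that uniform tokens on the circle rarely satisfy their hypothesis when $n\gg1$. Bruno, Pasqualotto and Agazzi describe the periodic pattern which first appears when $n\to+\infty$ at fixed $\beta$ \cite{BPA24}, and the approach of the closest pair in a fixed atomic configuration when $\beta\to+\infty$ \cite{BPA25}. We refer to \cite{Rig} for a survey.

Our goal is to follow random tokens through the whole cascade of mergers. The difficulty lies in \emph{chains}: long rows of clusters, each pulled almost equally by its two neighbors. A chain can transport mass over a large distance although all of its links are short. It can even collapse an almost perfectly equidistributed configuration early (Remark~\ref{rem:chain}). One therefore has to show that balanced chains are improbable at all times. The only randomness is in the initial data, and the flow contracts Lebesgue measure so strongly that it may appear to destroy this randomness.

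We find that there is another measure which the flow \emph{expands}, at a rate bounded below by the strength of the interactions between distinct clusters. Since the available volume is limited, so is the total amount of interaction. This is an $H$-theorem for the Liouville equation. It is asymptotically an equality when two isolated clusters fall onto each other, which is why it gives the exact exponent of the collapse time.

Our results concern the circle and the unnormalized model, which is the setting of \cite[Sections 7.1 and 8]{GLPR}. The $H$-theorem and the upper bound on the collapse time hold for all $n$ and $\beta$. The coarsening law requires $n\log\beta=o(\beta)$, and we have not been able to remove this restriction.

The paper has three parts.

\subsubsection*{Part~\ref{part:modeling}: Modeling}
We set up the particle system (Section~\ref{sec:ips}), then construct the expanding measure and prove the $H$-theorem (Theorem~\ref{thm:H}).

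\subsubsection*{Part~\ref{part:clustering}: Clustering}
A short argument shows that collapse occurs by time $Ce^{2\beta}(\beta+\log n)$ (Theorem~\ref{thm:upper}). Our main result, Theorem~\ref{thm:main}, bounds the number, sizes and separation of the clusters at earlier times. It implies that the exponent $2\beta$ is attained, and it describes the two-point function near the origin.

\subsubsection*{Part~\ref{part:further}: Further questions}
We list what remains open.

\part{Modeling}\label{part:modeling}

\section{Interacting particle system}\label{sec:ips}

For $\beta\geq0$ and $n\geq2$ we consider
\begin{equation}\label{USA}\tag{USA}
\dot\theta_i=\sum_{j=1}^n f(\theta_j-\theta_i),\qquad f(x)=K(x)\sin x,\qquad K(x)=e^{-\beta(1-\cos x)}.
\end{equation}
This is the equation of \cite[Section 7.1]{GLPR}, whose time variable is $ne^{-\beta}$ times ours. With our clock, well-separated tokens move at the same speed as under softmax attention, to leading order.

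The initial tokens are independent and uniform on the circle. We label them counterclockwise, starting from the first one sampled, and lift them to a nondecreasing sequence $(\theta_i)_{i\in\Z}$ with $\theta_{i+n}=\theta_i+2\pi$. The flow preserves this order. The \emph{gaps} are $g_b=\theta_{b+1}-\theta_b$ for $b\in\Z/n\Z$. Initially they are uniformly distributed on a simplex, with density $(n-1)!/(2\pi)^{n-1}\leq n^n$. We also need configurations in which some tokens coincide. A maximal group of coinciding tokens is an \emph{atom}, its cardinality is its \emph{mass}, and a gap is \emph{open} if it is positive.

We write $|x|$ for the distance from an angle $x$ to $2\pi\Z$, and set
\begin{align*}
w(x)&=-f'(x)=K(x)(\beta\sin^2x-\cos x),\\
q(x)&=w(x)+K(x)=K(x)(1-\cos x)\big(1+\beta(1+\cos x)\big).
\end{align*}
Thus $q\geq0$ and $-2\leq w\leq2$. In particular every gap satisfies $-2ng\leq\dot g\leq2ng$. The range of the attraction is measured by
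\[
g_*=2\arcsin\big(\min\{1,\beta^{-1/2}\}\big).
\]
If $\beta>1$ and $x\in[g_*,\pi]$, then $\beta(1-\cos x)\geq2$, so that
\begin{equation}\label{eq:wK}
w(x)-K(x)=K(x)(1+\cos x)\big(\beta(1-\cos x)-1\big)\geq\frac\beta2K(x)\sin^2x.
\end{equation}
Both $f$ and $q$ are decreasing on this interval.

\section{The Liouville equation}\label{sec:liouville}

\subsection{An expanding measure}

Consider $k$ atoms $x_1<\dots<x_k<x_1+2\pi$ with fixed masses $m_1,\dots,m_k$. The open gaps $g=(g_1,\dots,g_k)$ solve an autonomous equation $\dot g=v(g)$ on the open simplex $\{g_a>0,\ \sum g_a=2\pi\}$. We equip the simplex with Lebesgue measure in any $k-1$ of the coordinates, and denote the flow by $\Phi^t$. Define
\[
\eta(x)=\frac12\cot\frac x2\,\Big(1-\beta\sin^2\frac x2\Big)\mathbf 1_{\{x<g_*\}},\qquad
\omega(x)=\exp\int_x^{2\pi}\eta,\qquad
\varrho(g)=\prod_{a=1}^k\omega(g_a).
\]
So $\omega(x)$ is proportional to $K(x)^{-1/4}/\sin(x/2)$ for $x\leq g_*$, and equals $1$ beyond. The function $\eta$ is continuous and $0\leq\eta(x)\leq1/x$. Hence
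\begin{equation}\label{eq:omega}
1\leq\omega(x)\leq2\pi/x,\qquad x\mapsto x\omega(x)\text{ is nondecreasing}.
\end{equation}
The measure $\varrho\diff g$ is infinite, but diverges only logarithmically. Indeed, the largest gap is at least $2\pi/k$, and integrating over the others gives, for $\delta\leq1$,
\begin{equation}\label{eq:volume}
\int_{\{\min_a g_a\geq\delta\}}\varrho\diff g\leq k^2\Big(2\pi\log\frac{2\pi}\delta\Big)^k.
\end{equation}

Liouville's formula states that for every measurable set $U$,
\begin{equation}\label{eq:liouville}
\int_U\exp\Big(\int_0^t\D(\Phi^ug)\diff u\Big)\varrho(g)\diff g=\int_{\Phi^tU}\varrho\diff g,\qquad \D:=\frac{\operatorname{div}(\varrho v)}\varrho.
\end{equation}
By rotation invariance, the divergence can be computed in the variables $x_a$. This gives
\begin{equation}\label{eq:D}
\D=\sum_{a\neq a'}m_a\,w(x_{a'}-x_a)-\sum_a\eta(g_a)\,\dot g_a,
\end{equation}
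with $\D=0$ when $k=1$. Both sums may be of order $n^2$, and neither has a sign.

\begin{theorem}[$H$-theorem]\label{thm:H}
There is a numerical constant $c_0>0$ such that for every $\beta\geq0$, every $n\geq2$ and every configuration,
\[
\D\geq c_0\,\A,\qquad\text{where}\qquad\A:=\sum_{i=1}^n\max_jq(\theta_j-\theta_i).
\]
\end{theorem}

\begin{remark}[Related ideas]
Densities with $\operatorname{div}(\varrho v)>0$ were introduced by Rantzer \cite{Ran} to prove almost global convergence. The factor $\prod_a1/\sin(g_a/2)$ is the M\"obius-invariant Parke--Taylor form \cite{PT}. It is natural here because the flow acts by M\"obius transformations when $\beta=0$ \cite{MMS}. The closest earlier computation is that of Polyanskiy, Rigollet and Yao \cite{PRY}. They prove that equilibria are unstable by summing the error of the trapezoidal rule over the gaps. The same error appears in \eqref{eq:Theta} below, and the weight $\varrho$ makes it usable away from equilibrium.
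\end{remark}

\subsection{Proof of Theorem~\ref{thm:H}}

Here $c,C>0$ denote numerical constants. We may assume that $k\geq2$ and, by continuity, that no two atoms are antipodal.

\subsubsection*{Step 1. One source at a time}
Expression \eqref{eq:D} is linear in the masses: $\D=\sum_am_aS_a$. Fix $a$, and let $0=y_0<y_1<\dots<y_k=2\pi$ be the positions of the atoms relative to $x_a$. Then
\[
S_a=\sum_{i=1}^{k-1}w(y_i)+\sum_{i=0}^{k-1}\eta(y_{i+1}-y_i)\big(f(y_{i+1})-f(y_i)\big).
\]
Set $G=K$ on $[0,\pi)$ and $G=-K$ on $(\pi,2\pi]$. Since $w(0)=-1$ and $G(0)-G(2\pi)=2$, we have $S_a=\sum_{i=0}^{k-1}\Theta(y_i,y_{i+1})$, where
\begin{equation}\label{eq:Theta}
\Theta(y,z)=\frac{w(y)+w(z)}2+\eta(z-y)\big(f(z)-f(y)\big)+\frac{G(y)-G(z)}2.
\end{equation}
It suffices to show that $S_a\geq c\max_iq(y_i)$. We first show that $\Theta\geq0$. As $\Theta(y,z)=\Theta(2\pi-z,2\pi-y)$, we may suppose that $y+z\leq2\pi$. Then either $z<\pi$ or $y<\pi<z$.

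\subsubsection*{Step 2. Long gaps}
Suppose $z-y\geq g_*$. If $z<\pi$, then $\beta>1$ and \eqref{eq:wK} applies at $z$. We find
\begin{align}
\Theta&=\frac{q(y)}2+\frac{w(z)-K(z)}2\geq\frac\beta4K(z)\sin^2z&&\text{if }z<\pi,\label{eq:long1}\\
\Theta&=\frac{q(y)+q(z)}2&&\text{if }y<\pi<z.\label{eq:long2}
\end{align}

\subsubsection*{Step 3. Short gaps}
Suppose $z-y<g_*$. Write $y=\mu-h$ and $z=\mu+h$, and denote the sines and cosines of $\mu,h$ by $s_\mu,c_\mu,s_h,c_h$. Set
\[
M=\sqrt\beta\,s_\mu,\qquad H=\sqrt\beta\,s_h\leq1,\qquad\sigma=MH,\qquad\kappa=e^{\beta(c_\mu c_h-1)}.
\]
Then $K(y)=\kappa e^\sigma$ and $K(z)=\kappa e^{-\sigma}$. The addition formulas give
\begin{align*}
f(z)-f(y)&=2\kappa\,(c_\mu s_h\cosh\sigma-s_\mu c_h\sinh\sigma),\\
\frac{w(y)+w(z)}{2\kappa}&=\big(\beta s_\mu^2c_h^2+\beta c_\mu^2s_h^2-c_\mu c_h\big)\cosh\sigma-(2\sigma c_\mu c_h+s_\mu s_h)\sinh\sigma.
\end{align*}
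Let $L=\cosh\sigma-\sigma^{-1}\sinh\sigma$, so that $L\geq\sigma^2/3$. Since $\eta(2h)=c_h(1-H^2)/(2s_h)$, we obtain
\begin{equation}\label{eq:exact}
\frac\Theta\kappa=M^2L-H^2\big(s_\mu^2+c_\mu(c_h-c_\mu)\big)\cosh\sigma+\sigma c_h(c_h-2c_\mu)\sinh\sigma+\Gamma,
\end{equation}
where $\Gamma=\sinh\sigma$ if $z<\pi$, and $\Gamma=\cosh\sigma$ if $z>\pi$.

Suppose first that $z>\pi$, so that $c_\mu<0<c_h$. The number $u=H^2s_\mu^2\in[0,1]$ is at most $M^2$ and at most $H^2$, whence $M^2L\geq u^3/3$. Therefore
\begin{equation}\label{eq:short2}
\Theta\geq\kappa\Big(\frac{u^3}3+1-u\Big)\geq\frac{e^{-2\beta}}3\qquad\text{if }y<\pi<z.
\end{equation}

Now suppose that $z<\pi$. Then $s_\mu\geq s_h$, so $M^2\geq\max\{\sigma,\sigma^2\}$. From $(c_h-c_\mu)^2\geq0$ we get
\[
c_h(c_h-2c_\mu)\geq-c_\mu^2,\qquad c_\mu(c_h-c_\mu)\leq\tfrac12(s_\mu^2-s_h^2).
\]
The second inequality yields
\[
\sigma s_\mu^2-H^2\big(s_\mu^2+c_\mu(c_h-c_\mu)\big)\geq\frac{\beta s_h}2(s_\mu-s_h)^2(2s_\mu+s_h)\geq\sigma(s_\mu-s_h)^2.
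\]
Inserting these bounds into \eqref{eq:exact}, we arrive at
\[
\frac\Theta\kappa\geq(M^2-\sigma)L+\sigma c_\mu^2e^{-\sigma}+\sigma(s_\mu-s_h)^2\cosh\sigma\geq0.
\]
If $\beta\geq4$, then $c_\mu^2+(s_\mu-s_h)^2\geq(1-s_h)^2\geq\frac14$. The right-hand side is then at least $(\sigma^2-\sigma)_+L+\frac14\sigma e^{-\sigma}\geq c\sinh\sigma$. In other words,
\begin{equation}\label{eq:short1}
\Theta\geq c\,\big(K(y)-K(z)\big)\qquad\text{if }z<\pi\text{ and }\beta\geq4.
\end{equation}

\subsubsection*{Step 4. Summation}
All terms of $S_a$ are nonnegative. Let $\Theta_\pi$ be the term whose gap contains $\pi$. If $\beta\leq4$, then $q$ is comparable to $1-\cos$, and one endpoint of this gap maximizes $1-\cos y_i$. So $\Theta_\pi\geq c\max_iq(y_i)$ by \eqref{eq:long2} and \eqref{eq:short2}.

Let $\beta>4$. By symmetry, it suffices to bound $q(y_i)$ for $y_i\in(0,\pi)$. If all gaps in $[0,y_i]$ are short, then \eqref{eq:short1} gives $S_a\geq c(1-K(y_i))$. This is enough, because $q\leq3K\log(1/K)\leq3(1-K)$. Otherwise some long gap ends at a point $z\in[g_*,y_i]$, and $q(y_i)\leq q(z)$. If $\beta(1+\cos z)\geq1$, then $q(z)\leq2\beta K(z)\sin^2z$ and we use \eqref{eq:long1}. If not, then $q(z)\leq Ce^{-2\beta}$. In that case the gap containing $\pi$ starts in $[z,\pi)$, where $q\geq q(\pi)=2e^{-2\beta}$. So $\Theta_\pi\geq e^{-2\beta}/3$ by \eqref{eq:long2} and \eqref{eq:short2}. \qed

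\part{Clustering}\label{part:clustering}

We define the \emph{collapse time} $T_*$ as the first time at which all tokens lie in an arc of length $1$. They stay in this arc afterwards, since the extreme tokens are pulled inward, and they converge exponentially fast to a point \cite[Lemma 6.4]{GLPR}.

\section{A single cluster at an explicit depth}\label{sec:upper}

The $H$-theorem gives a quantitative form of the synchronization theorem of \cite{PRY} for \eqref{USA}. The proof uses neither \L{}ojasiewicz's theorem nor the center-stable manifold theorem.

\begin{theorem}\label{thm:upper}
There is a numerical constant $C$ such that for all $\beta\geq0$, $n\geq2$ and $x\geq0$,
\[
\mathbb P\big(T_*>Ce^{2\beta}(\beta+\log n+x)\big)\leq e^{-x}.
\]
\end{theorem}

\begin{proof}
Before time $T_*$, every token is at distance at least $\frac12$ from some other token. Hence $\D\geq cne^{-2\beta}$ by Theorem~\ref{thm:H}. With probability at least $1-\frac12e^{-x}$, all initial gaps are at least $\delta_0=e^{-x}n^{-2}$. At time $T$ they are then at least $\delta_0e^{-2nT}$. Let $U$ be the set of such initial data for which $T_*>T$. Using $\varrho\geq1$, \eqref{eq:liouville} and \eqref{eq:volume}, we get
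\[
\mathbb P(U)\,e^{cne^{-2\beta}T}\leq n^n\int_{\Phi^TU}\varrho\diff g\leq\big(C'n^3(1+x+T)\big)^n.
\]
For $T=Ce^{2\beta}(\beta+\log n+x)$ with $C$ large, this gives $\mathbb P(U)\leq\frac12e^{-x}$.
\end{proof}

\section{Metastability and the coarsening law}\label{sec:coarsening}

\subsection{Counting the clusters}

Up to polynomial factors, two clusters at distance $r$ need a time
\[
\tau(r):=1/K(r)=e^{\beta(1-\cos r)}
\]
to meet. We describe the configuration at this time.

\begin{theorem}\label{thm:main}
Fix $r_0<\pi$ and $\varepsilon>0$. Let $n=n(\beta)\geq2$ and $r=r(\beta)\in(0,r_0]$ satisfy
\begin{equation}\label{eq:regime}
\frac{\log n}n+\frac{n\log\beta}\beta=o(r)\qquad\text{as }\beta\to+\infty.
\end{equation}
For $\beta$ large enough, the following holds with probability at least $1-2n^{-2}$. At every time $t\in[\tau(r),2\tau(r)]$ outside a set of measure $\tau(r)/\beta$, the tokens split into $N$ clusters of consecutive tokens, of sizes $m_1,\dots,m_N$, such that:
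\begin{enumerate}[(i)]
\item each cluster has diameter at most $e^{-\beta}$, and distinct clusters are at distance at least $(1-\varepsilon)r$;
\item the clusters with $m_a>(1+\varepsilon)nr/\pi$ contain at most $\varepsilon n$ tokens in total, and $\sum_a(m_a/n)^3\leq Cr^2$ for a constant $C=C(r_0)$;
\item $\displaystyle(1-\varepsilon)\frac\pi r\leq N\leq(1+\varepsilon)\frac{2\pi}r$.
\end{enumerate}
\end{theorem}

When $r\to0$, assertion (iii) reads
\[
(1-o(1))\,\pi\sqrt{\frac\beta{2\log t}}\leq N\leq(1+o(1))\,2\pi\sqrt{\frac\beta{2\log t}}.
\]So halving the number of clusters requires raising the depth to a power. A logarithmic slowdown of this kind is familiar from the Allen--Cahn equation \cite{CP}, where one starts from well-separated layers. No separation is assumed here. If $n=\beta^p$ with $\frac12<p<1$, every initial gap is far below the range of attention, and each token interacts strongly with about $\beta^{p-1/2}$ others.

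The constants have a simple interpretation. Forces are reciprocal, so a cluster formed from an arc of length $\ell$ should sit at the midpoint of that arc. Two neighbors are then at distance $(\ell+\ell')/2$, and a merger at distance $r$ creates an arc of length $2r$. This picture is valid only if neighbors exchange little momentum without merging, and that is what has to be proved.

The proof is given in Appendix~\ref{app:main}. We glue tokens once they are extremely close. A gluing at time $t$ trades one gap for a time variable, and makes room for a volume expansion by a factor of about $t$. Two clusters which fall onto each other at time $t$ use up exactly this factor. All other interactions together can thus expand volume by at most $e^{o(\beta r)}$, which is too little for chains to move a positive fraction of the tokens by a distance of order $r$.

\subsection{The collapse time and the two-point function}

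\begin{corollary}\label{cor:collapse}
Suppose $n\to+\infty$ and $n\log\beta=o(\beta)$. Then $\beta^{-1}\log T_*\to2$ in probability. Moreover, for each $\varepsilon>0$ and with probability tending to one, the tokens pass through a state made of exactly two clusters at distance at least $\pi-\varepsilon$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Fix $r\in(2\pi/3,\pi)$ and apply Theorem~\ref{thm:main} with $\varepsilon$ small. At some time after $\tau(r)$, assertion (iii) gives $N=2$, and the two clusters are at distance at least $(1-\varepsilon)r>1$. Thus $T_*\geq\tau(r)$. Now let $r\to\pi$.
\end{proof}

Let $\psi(t,\cdot)$ be the law of $\theta_i(t)-\theta_j(t)$ for a uniformly chosen pair $i\neq j$. This is the unknown of the BBGKY hierarchy in \cite[Section 8]{GLPR}. We do not close the hierarchy, but we obtain the growth of the peak of $\psi$ at the origin up to a factor of two.

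\begin{corollary}\label{cor:psi}
In the setting of Theorem~\ref{thm:main}, let $\bar\psi$ be the average of $\psi(t,\cdot)$ over $[\tau(r),2\tau(r)]$. Then $\bar\psi\big(e^{-\beta}<|x|<(1-\varepsilon)r\big)=o(r)$, and
\[
(1-o(1))\frac r{2\pi}\leq\bar\psi\big(|x|\leq e^{-\beta}\big)\leq(1+o(1))\frac r\pi.
\]
\end{corollary}

\begin{proof}
The exceptional data and times have total weight $O(n^{-2}+\beta^{-1})=o(r)$. With (i), this gives the first claim. Set $p_a=m_a/n$. Two random tokens belong to the same cluster with probability $\sum p_a^2+O(1/n)$. We have $\sum p_a^2\geq1/N$. By (ii) and the Cauchy--Schwarz inequality, $\sum p_a^2\leq(1+\varepsilon)r/\pi+\sqrt{C\varepsilon}\,r$. Finally, $\varepsilon$ is arbitrary.
\end{proof}

\begin{remark}[Equidistribution is not enough]\label{rem:chain}
Fix $n\geq4$, set $x=2\pi/(n+1)$, and let $\beta\to+\infty$. There are configurations with $n-1$ gaps equal to $x+o(1)$ for which $T_*\leq\tau(x)$. For large $n$, the exponent $1-\cos x$ is close to $0$.

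To see this, run \eqref{USA} backward for a time $\tau(x)$, starting from $n$ tokens with consecutive distances $1/n$. The energy $\sum_{i\neq j}K(\theta_i-\theta_j)$ decreases, so all gaps stay above $1/n-o(1)$. An inner gap $g$ grows at speed at most $2nf(g)$, so it stays below $x+o(1)$. Hence the outer gap stays above $2x-o(1)$, and the forces across it integrate to $o(1)$. The quantity $\sum\theta_i^2$ is bounded, since $\sum\theta_i$ is conserved. Apart from these forces, it grows at rate at least $2\sum gf(g)$, the sum being over inner gaps. So at some time all inner gaps satisfy $gf(g)=O(K(x))$, that is, $g\geq x-o(1)$.
\end{remark}

\part{Further questions}\label{part:further}

\section{Longer prompts, softmax, and self-similarity}

The upper bound on $n$ comes from Lemma~\ref{lem:budget}, which loses a power of $\beta$ for each token. For very long prompts, most early mergers should be so predictable that they cost nothing.

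\begin{open}
Does Corollary~\ref{cor:collapse} hold whenever $n\to+\infty$ and $\log n=o(\beta)$?
\end{open}

The proof of Theorem~\ref{thm:H} uses the cyclic order of the tokens and the linearity of the velocity in the masses. The former is lost on higher-dimensional spheres, and the latter under softmax normalization.

\begin{open}
Is there a substitute for the expanding measure in either of these settings?
\end{open}

Theorem~\ref{thm:main} confines $rN/\pi$ to $[1,2]$ in the limit.

\begin{open}
Does $rN/\pi$ converge as $r\to0$? Does $\psi$ have a self-similar profile at scale $r$?
\end{open}

\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\iota\in(0,\frac12)$ with $(1+\iota)r_0<\pi$. We may assume $\varepsilon\leq\iota$. The constants $c,C$ depend only on $r_0$, and $\beta$ is taken large. We use three small numbers, independent of $\beta$ and chosen in this order:
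\[
\alpha\ll\varepsilon,\qquad\varepsilon_1^2\ll\varepsilon\alpha^3,\qquad\gamma\ll\alpha\varepsilon_1.
\]
Let $r_-$ be the left-hand side of \eqref{eq:regime}, and set
\[
s_0=\sqrt{r\,r_-}=o(r),\qquad s_1=\varepsilon_1r,\qquad T=2\tau(r).
\]
By \eqref{eq:regime} we have $n\to+\infty$ and $n\leq\beta$. Each $s\in\{s_0,s_1,r\}$ satisfies $r_-=o(s)$, and therefore
\begin{equation}\label{eq:scales}
n\log\beta=o(\beta s),\qquad\log n\,\log\beta=o(\beta s^2).
\end{equation}
A quantity is \emph{negligible} if it is $O(\beta^{-p})$ for every $p$. By \eqref{eq:scales}, the ratio $\tau(as)/\tau(a's)$ is negligible for fixed $0\leq a<a'\leq1+\iota$.

We write $\theta^0=\theta(0)$ and $\ell_{ij}=2\pi(j-i)/n$. For $i<j<i+n$, the variable $(\theta_j^0-\theta_i^0)/2\pi$ has a beta distribution. By Chernoff's bound and a union bound, with probability at least $1-n^{-2}$ all differences $\theta_j^0-\theta_i^0$ are within $C\sqrt{\ell_{ij}\log n/n}+C\log n/n$ of $\ell_{ij}$. We work on this event, on which, uniformly,
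\begin{equation}\label{eq:regular}
\theta_j^0-\theta_i^0=\ell_{ij}+o(\ell_{ij}+r).
\end{equation}
For an interval $J$ of at most $n$ indices, set $\ell(J)=2\pi\,\#J/n$. If $J$ is split into a left part $J_1$ and a right part $J_2$, then \eqref{eq:regular} gives
\begin{equation}\label{eq:centroid}
\avg_{J_2}\theta^0-\avg_{J_1}\theta^0=\tfrac12\ell(J)+o(\ell(J)+r).
\end{equation}

\subsubsection*{Step 1. The sticky system and its volume}
Set $\delta=e^{-\beta^4}$. All initial gaps exceed $\delta$, except with probability $n^2\delta\leq\beta^{-n}$. The \emph{sticky system} $\bth(t)$ starts from $\theta^0$ and follows \eqref{USA}, with one modification. Whenever an open gap reaches $\delta$, the two adjacent atoms are replaced by their center of mass. (Close tokens are also clumped in \cite{GKPR}. Here the modification is only a device, which we remove in Step~2.) Let $T_b$ be the time at which gap $b$ closes. Until then, all jumps of $g_b$ are upward and of size at most $\delta$. From now on, $g_b$, $\D$ and $\A$ refer to $\bth$.

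\begin{lemma}\label{lem:budget}
Almost surely, no two gaps reach $\delta$ simultaneously. For each fixed $T'\leq T$, with probability at least $1-2\beta^{-n}$,
\begin{equation}\label{eq:budget}
\int_0^{T'}\D\diff t\leq\sum_{b\colon T_b\leq T'}\log(1+T_b)+Cn\log\beta.
\end{equation}
\end{lemma}

\begin{proof}
A set $B$ of open gaps determines the masses. Let
\[
\Delta_B=\Big\{g\in(\delta,+\infty)^B\colon\sum g_b=2\pi\Big\},
\]
which is a point of unit mass if $\#B=1$. For the trajectory starting from $g\in\Delta_B$ at time $t\leq T'$, set
\[
W_t(g)=\exp\Big(\int_t^{T'}\D\Big)\prod_{t<T_b\leq T'}\frac1{1+T_b},\qquad
I_k=\max_{\#B=k}\ \sup_{t\leq T'}\int_{\Delta_B}W_t\,\varrho\diff g.
\]
Clearly $I_1=1$. By \eqref{eq:liouville} and \eqref{eq:volume}, trajectories with no closing contribute at most $k^2(C\beta^4)^k$ to the integral.

Next consider trajectories whose first closing is that of $b$. We parametrize them by the time $u=T_b$ and the point $g'$ at which they reach the face $\{g_b=\delta\}$. For the smooth map $(u,g')\mapsto g=\Phi^{t-u}g'$, Liouville's formula gives the Jacobian relation
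\[
\exp\Big(\int_t^u\D\Big)\varrho(g)\diff g=\big(-v_b(g')\big)\varrho(g')\diff u\diff g',\qquad0\leq-v_b(g')\leq2n\delta.
\]
The merger $g'\mapsto g''\in\Delta_{B\setminus\{b\}}$ is a translation. It increases at most two gaps, each by a factor of at most $3$. By \eqref{eq:omega}, we thus have $-v_b(g')\varrho(g')\leq Cn\varrho(g'')$.

This parametrization also shows that null subsets of a face are reached only from null sets. The first assertion follows by induction, since the intersection of two faces is null in each of them. Integrating in $u$ and summing over $b$, the area formula gives
\[
I_k\leq k^2(C\beta^4)^k+Cn^2\log(1+T')\,I_{k-1}.
\]
As $\log(1+T')\leq3\beta$, we get $I_n\leq\beta^{Cn}$. The initial density is at most $n^n\varrho$, so Markov's inequality applied to $W_0$ concludes the proof.
\end{proof}

We assume henceforth that \eqref{eq:budget} holds for $T'=T$ and for $T'=2\tau(s_1)$. Together with \eqref{eq:regular}, this has probability at least $1-2n^{-2}$. The rest of the proof is deterministic.

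\subsubsection*{Step 2. Shadowing, and the rarity of small gaps}
Theorem~\ref{thm:H} and \eqref{eq:budget} give the crude bound
\begin{equation}\label{eq:crude}
\int_0^T\A\diff t\leq C\beta^2.
\end{equation}
We also use that
\begin{equation}\label{eq:wq}
w(x')\leq Cq(x)\qquad\text{if}\quad|x|-\beta^{-1}\leq|x'|\leq|x|+\tfrac14\beta^{-1/2}.
\end{equation}
Indeed, $w(x')\leq0$ if $|x|\leq\frac12\beta^{-1/2}$. Otherwise $w(x')\leq q(x')\leq Cq(x)$. This holds because $q$ is of order one on $[\frac14\beta^{-1/2},g_*]$ and decreases on $[g_*,\pi]$, where its logarithmic derivative is $O(\beta)$.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}[(a)]
\item $\|\theta(t)-\bth(t)\|\leq\frac12e^{-\beta}$ for $t\leq T$.
\item For $x\in[g_*,\pi]$, the set of times $t\leq T$ at which some open gap is at most $x$ has measure at most $\beta^6\tau(x)$.
\item $\sum_{T_b\leq T}\min\{\log(1+T_b),\beta s^2\}\leq C\beta s$ for $s\in\{s_0,s_1,r\}$.
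\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\xi=\theta-\bth$. Between jumps,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\xi\|^2=\sum_{1\leq i<j\leq n}w(x_{ij})(\xi_i-\xi_j)^2,
\]
where $x_{ij}$ is within $2\|\xi\|$ of $\bth_j-\bth_i$. As long as $2\|\xi\|\leq1/\beta$, the right-hand side is at most $Cn\A\|\xi\|^2$ by \eqref{eq:wq}. The jumps of $\xi$ have total size at most $n^2\delta$. Gr\"onwall's inequality and \eqref{eq:crude} give $\|\xi\|\leq n^2\delta e^{C\beta^3}$.

(b) If an open gap lies in $[\frac14\beta^{-1/2},x]$, then $\A\geq cK(x)$. By \eqref{eq:crude}, this lasts at most $C\beta^2\tau(x)$. Now suppose that $0<g_b<\frac14\beta^{-1/2}$. The ratio $\dot g_b/g_b$ is the average of $\sum_jw(\,\cdot-\bth_j)$ over the gap. The two endpoints contribute at most $-\frac12$ each. For the other tokens we apply \eqref{eq:wq} with the nearer endpoint. Thus $\dot g_b/g_b\leq-1+C\A$. The function $\log\min\{g_b,\frac14\beta^{-1/2}\}$ stays in $[-\beta^4,0]$ before $T_b$, and its jumps add up to at most $n\log2$. So each gap spends a time at most $C\beta^4$ in this range.

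(c) Let $T_{(j)}$ be the $j$-th largest closing time in $[0,T]$. Before $T_{(j)}$ at least $j+1$ gaps are open, so one of them is at most $2\pi/(j+1)$. By (b),
\[
\log(1+T_{(j)})\leq C\log\beta+C\beta/j^2.
\]
We conclude using $\sum_j\min\{s^2,j^{-2}\}\leq Cs$ and \eqref{eq:scales}.
\end{proof}

The clusters of Theorem~\ref{thm:main} are the atoms of $\bth(t)$. Assertion (i) follows from (a), and from (b) with $x=(1-\varepsilon/2)r$. Moreover, (c) improves \eqref{eq:crude} to
\begin{equation}\label{eq:production}
c_0\int_0^{2\tau(s)}\A\diff t\leq\int_0^{2\tau(s)}\D\diff t\leq C\beta s\qquad\text{for }s\in\{s_1,r\}.
\end{equation}

\subsubsection*{Step 3. A bound on transport}
For $i<j$ set $d_{ij}=\bth_j-\bth_i$ and $f_{ij}=f(d_{ij})\mathbf 1_{\{d_{ij}<\pi\}}\geq0$. The force across gap $b$ is $F_b=\sum_{i\leq b<j}f_{ij}$, where $i$ and $j$ range over $\Z$. Between jumps, the velocity of token $i$ is $F_i-F_{i-1}$. Hence
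\begin{equation}\label{eq:impulse}
\bth_i-\theta_i^0=P_i-P_{i-1},
\end{equation}
where the \emph{impulses} $P_b\geq0$ are $n$-periodic in $b$, vanish at time $0$, and satisfy $\dot P_b=F_b$. At each merger they jump upward by at most $n\delta$.

\begin{lemma}\label{lem:transport}
Let $s\in\{s_1,r\}$ and $t\leq2\tau(s)$. Let $J_1,J_2,\dots$ be intervals of indices, disjoint modulo $n$, with $\ell_k=\ell(J_k)\geq\alpha r$. Suppose that $P_b(t)\geq p_k$ for all $b\in J_k$. Then
\[
\sum_k\min\{p_k\ell_k,\,n\ell_k^3\}\leq Cns^2.
\]
\end{lemma}

\begin{proof}
As in \cite{KO}, we combine a dissipation inequality with an interpolation inequality. The functional we use is a projection onto monotone sequences, a tool from the theory of sticky particles \cite{BG,NS}. Let
\[
Y(t)=\min_y\Big\{\frac14\sum_{i=1}^n(y_i-\theta_i^0)^2+\sum_{b=1}^nP_b(t)(y_{b+1}-y_b)\Big\},
\]
where $y$ ranges over nondecreasing sequences with $y_{i+n}=y_i+2\pi$. Then $Y(0)=0$. By \eqref{eq:impulse} and summation by parts, the minimizer $y$ also minimizes $\sum(y_i-z_i)^2$, where $z=2\bth-\theta^0$.

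Let $i\leq b<j<i+n$ with $y_b<y_{b+1}$. We may raise $y_i,\dots,y_b$ slightly, or lower $y_{b+1},\dots,y_j$, without losing monotonicity. Optimality therefore gives
\begin{equation}\label{eq:optimal}
\avg_{[i,b]}z\leq y_b<y_{b+1}\leq\avg_{[b+1,j]}z.
\end{equation}
It follows that whenever $i<j<i+n$ and $y_i<y_j$,
\begin{equation}\label{eq:contact}
y_j-y_i\leq2d_{ij},\qquad\ell_{ij}\leq5d_{ij}+o(r).
\end{equation}
For the first inequality, apply \eqref{eq:optimal} at the first and at the last jump of $y$ between $i$ and $j$, and use that $\bth$ and $\theta^0$ are monotone. For the second, apply \eqref{eq:optimal} at any one jump and use \eqref{eq:centroid}.

Between mergers, $Y$ is Lipschitz. Testing the minimum at later times with the current minimizer, we get for almost every $t$
\[
\dot Y\leq\sum_{b=1}^nF_b(y_{b+1}-y_b)=\sum_{i=1}^n\sum_{j>i}f_{ij}(y_j-y_i)\leq2\sum_{i=1}^n\ \sum_{j\colon y_j>y_i}f_{ij}d_{ij}.
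\]
Up to time $2\tau(s)$, the pairs with $d_{ij}>(1+\iota)s$ contribute a negligible amount to $Y$, and so do the mergers. For the other pairs, $f_{ij}d_{ij}\leq Cq(d_{ij})/\beta$. By \eqref{eq:contact}, each $i$ has at most $Cns$ such partners $j$. Hence \eqref{eq:production} gives, up to a negligible term,
\[
Y(t)\leq\frac{Cns}\beta\int_0^{2\tau(s)}\A\leq Cns^2.
\]

It remains to bound from below the terms of $Y(t)$ indexed by $J_k$. If $y$ increases by at least $\ell_k/4$ over $J_k$, they add up to at least $p_k\ell_k/4$. Otherwise, by \eqref{eq:regular}, $y_i$ differs from $\theta_i^0$ by at least $\ell_k/16$ throughout the first quarter of $J_k$, or throughout its last quarter. They then add up to at least $cn\ell_k^3$.
\end{proof}

We draw two consequences. First, let $I$ be an atom at a time $t\leq T$, with $\ell(I)\geq r$. Split it into $I_1$ and $I_2$ at a gap $b$ of its middle third. By \eqref{eq:impulse}, \eqref{eq:centroid} and $P\geq0$,
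\[
0=\avg_{I_2}\bth-\avg_{I_1}\bth\geq\big(\tfrac12-o(1)\big)\ell(I)-P_b\Big(\frac1{\#I_1}+\frac1{\#I_2}\Big).
\]
So $P_b\geq cn\ell(I)^2$ on the middle third, and Lemma~\ref{lem:transport} with $s=r$ gives $\sum\ell(I)^3\leq Cr^2$. The atoms with $\ell(I)<r$ add at most $2\pi r^2$ to this sum. This proves the second half of (ii).

Second, by Lemma~\ref{lem:basic}(b) there is a time $t_1\leq2\tau(s_1)$ at which all open gaps exceed $s_1/2$. Partition $\Z/n\Z$ into intervals, called \emph{blocks}, with $\ell\in[\alpha r,2\alpha r]$. A block is \emph{loaded} if $P_b(t_1)\geq n\alpha^2r^2$ for all of its indices $b$. It is \emph{bad} if it is at most three blocks away from a loaded one. By Lemma~\ref{lem:transport} with $s=s_1$,
\begin{equation}\label{eq:badblocks}
\#\{\text{bad blocks}\}\leq C\varepsilon_1^2/(\alpha^3r).
\end{equation}
We claim that for every token $i$ outside the bad blocks,
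\begin{equation}\label{eq:still}
-C\alpha r\leq\bth_i(t_1)-\theta_i^0\leq C\alpha r.
\end{equation}
Indeed, pick $b$ and $b'$ in the first and third blocks to the right of the block of $i$, both with impulse below $n\alpha^2r^2$. By \eqref{eq:impulse}, the average displacement over $(b,b']$ is at most $2\pi\alpha r$. Monotonicity of $\bth$ and \eqref{eq:regular} then give the upper bound in \eqref{eq:still}. The lower bound is symmetric.

\subsubsection*{Step 4. Almost all mergers are free falls}
The forces across an open gap $b$ close it at the rate
\[
\phi_b=\sum_{j>b}f_{bj}+\sum_{i\leq b}f_{i,b+1}.
\]
All other forces on its endpoints open it, so $\dot g_b\geq-\phi_b$. Note that $\phi_b\leq2nK(x)$ whenever $g_b\geq x$, for $x\leq\pi$.

In this step $b$ ranges over the gaps with $T_b\leq T$. Set $g_b^*=\sup_{t<T_b}g_b(t)$. The total decrease of a gap above the level $(1+\alpha/2)r$ is negligible, so
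\begin{equation}\label{eq:gstar}
g_b^*\leq(1+\alpha)r.
\end{equation}
Let $\nu_b$ be the image of the measure $\phi_b\diff t$ on $[0,T_b)$ under $t\mapsto g_b(t)$. Each downcrossing of an interval by $g_b$ gives this interval a $\nu_b$-mass at least equal to its length. In particular, the \emph{excess}
\[
e_b:=\nu_b-\mathrm{Leb}|_{[\delta,g_b^*]}
\]
is a nonnegative measure. Define
\[
\chi(x)=\frac{w(x)}{f(x)}\,\mathbf 1_{\{s_0\leq x\leq(1+\iota)r\}}.
\]
Here $w/f=-(\log f)'=\beta\sin x-\cot x$, which lies between $c\beta x$ and $C\beta$ on the interval $[s_0,(1+\iota)r+g_*]$. We claim that
\begin{equation}\label{eq:excess}
\sum_b\int\chi\diff e_b=o(\beta r).
\end{equation}

We first bound $\sum_b\int\chi\diff\nu_b$ from above. The times at which some open gap is below $g_*$ have measure $O(\beta^6)$. Their contribution is negligible, since $K(s_0)$ is. At all other times the second sum in \eqref{eq:D} vanishes, and every term of the first is nonnegative. Let $m,m'$ be the masses adjacent to a gap $b$ with $\chi(g_b)\neq0$. The remaining atoms add at most
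\[
2nf(g_b+g_*)\leq2ne^{-c\sqrt\beta s_0}f(g_b)=o(f(g_b))
\]
to $\phi_b$, by \eqref{eq:scales}. Thus $\chi(g_b)\phi_b\leq(1+o(1))(m+m')w(g_b)$, and the sum of these terms over $b$ is at most $(1+o(1))\D$. With \eqref{eq:production} and \eqref{eq:budget}, we obtain
\begin{equation}\label{eq:nuupper}
\sum_b\int\chi\diff\nu_b\leq\int_0^T\D\diff t+o(\beta r)\leq\sum_b\log(1+T_b)+o(\beta r).
\end{equation}

On the other hand, set $x_b=\max\{g_b^*,s_0\}$. Lemma~\ref{lem:basic}(b) gives $T_b\leq\beta^6\tau(x_b)\leq\beta^6/f(x_b)$. Consequently
\[
\log(1+T_b)\leq\int_\delta^{g_b^*}\chi\diff x-\log f(s_0)+C\log\beta\leq\int_\delta^{g_b^*}\chi\diff x+\beta s_0^2.
\]
The integral is nonnegative, so the term $\beta s_0^2$ may be replaced by $\min\{\log(1+T_b),\beta s_0^2\}$. By Lemma~\ref{lem:basic}(c), these minima add up to at most $C\beta s_0=o(\beta r)$. Inserting this into \eqref{eq:nuupper} proves \eqref{eq:excess}.

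Call $b$ \emph{defective} if $e_b([\gamma r,+\infty))\geq\gamma r$. By \eqref{eq:gstar}, a defective gap contributes at least $c\beta\gamma^2r^2$ to \eqref{eq:excess}. Hence
\begin{equation}\label{eq:defects}
\#\{\text{defective gaps}\}=o(1/r).
\end{equation}
If $b$ is not defective, then
\begin{equation}\label{eq:fall}
\nu_b([\gamma r,+\infty))\leq(1+2\alpha)r,\quad\text{and $g_b$ downcrosses $[\gamma r,2\gamma r]$ at most once.}
\end{equation}

\subsubsection*{Step 5. Large clusters are rare}
Let $J$ be an interval of $\lfloor(1+\varepsilon)nr/\pi\rfloor$ tokens contained in one atom at time $T$. We claim that $J$ meets a bad block or has a defective interior gap.

Suppose not. By \eqref{eq:regular} and \eqref{eq:still}, at time $t_1$ the tokens of $J$ span a length between $r$ and $4r$. So the number of interior gaps of $J$ which are open at time $t_1$ is between $1$ and $8/\varepsilon_1$. Each of them exceeds $s_1/2>2\gamma r$, and closes by time $T$. For each, consider the first time after $t_1$ at which it equals $\gamma r$. Let $t_2$ be the latest of these times, and $b$ the corresponding gap. By \eqref{eq:fall}, all interior gaps of $J$ are at most $2\gamma r$ at time $t_2$.

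Split $J$ at $b$ into $J_1$ and $J_2$, and set $\Delta(t)=\avg_{J_2}\bth(t)-\avg_{J_1}\bth(t)$. By \eqref{eq:centroid}, \eqref{eq:still} and the preceding paragraph,
\[
\Delta(t_1)\geq(1+\varepsilon-C\alpha)r,\qquad\Delta(t_2)\leq16\gamma r/\varepsilon_1\leq\alpha r.
\]
On $[t_1,t_2]$ we have $g_b\geq\gamma r\geq g_*$. Forces inside $J_1$ cancel, and forces from its left are nonpositive. Since $f$ decreases on $[g_*,\pi]$, the average velocity of $J_1$ is at most
\[
\avg_{i\in J_1}\sum_{j>b}f_{ij}\leq\sum_{j>b}f_{bj}.
\]
Arguing symmetrically for $J_2$, we get $\dot\Delta\geq-\phi_b$. The jumps of $\Delta$ are negligible, so \eqref{eq:fall} yields $\Delta(t_1)-\Delta(t_2)\leq(1+3\alpha)r$. This is a contradiction because $\alpha\ll\varepsilon$, and the claim follows.

An atom of mass $m>(1+\varepsilon)nr/\pi$ contains at least $cm/(nr)$ disjoint intervals $J$ as above. A block meets at most two intervals of a disjoint family. By \eqref{eq:badblocks} and \eqref{eq:defects}, the total mass of such atoms at time $T$ is therefore at most
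\[
Cnr\Big(\frac{\varepsilon_1^2}{\alpha^3r}+o\Big(\frac1r\Big)\Big)\leq\varepsilon n.
\]
Atoms at earlier times are contained in atoms at time $T$, so the same bound holds for all $t\leq T$. This completes the proof of (ii).

Finally, (i) gives $N\leq2\pi/((1-\varepsilon)r)$, and (ii) gives $N\geq(1-\varepsilon)\pi/((1+\varepsilon)r)$. Running the argument with $\varepsilon/2$ in place of $\varepsilon$ yields (iii). \qed

\begin{thebibliography}{CRMB24}

\bibitem[BG98]{BG}
Y.~Brenier and E.~Grenier.
Sticky particles and scalar conservation laws.
\emph{SIAM J. Numer. Anal.} 35 (1998).

\bibitem[BPA24]{BPA24}
G.~Bruno, F.~Pasqualotto and A.~Agazzi.
Emergence of meta-stable clustering in mean-field transformer models.
arXiv:2410.23228.

\bibitem[BPA25]{BPA25}
G.~Bruno, F.~Pasqualotto and A.~Agazzi.
A multiscale analysis of mean-field transformers in the moderate interaction regime.
arXiv:2509.25040.

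\bibitem[CP89]{CP}
J.~Carr and R.~L.~Pego.
Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$.
\emph{Comm. Pure Appl. Math.} 42 (1989).

\bibitem[CRMB24]{CRMB}
C.~Criscitiello, Q.~Rebjock, A.~D.~McRae and N.~Boumal.
Synchronization on circles and spheres with nonlinear interactions.
Preprint, 2024.

\bibitem[GKPR24]{GKPR}
B.~Geshkovski, H.~Koubbi, Y.~Polyanskiy and P.~Rigollet.
Dynamic metastability in the self-attention model.
arXiv:2410.06833.

\bibitem[GLPR23]{GLPR}
B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy and P.~Rigollet.
A mathematical perspective on Transformers.
arXiv:2312.10794.

\bibitem[KO02]{KO}
R.~V.~Kohn and F.~Otto.
Upper bounds on coarsening rates.
\emph{Comm. Math. Phys.} 229 (2002).

\bibitem[MMS09]{MMS}
S.~A.~Marvel, R.~E.~Mirollo and S.~H.~Strogatz.
Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action.
\emph{Chaos} 19 (2009).

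\bibitem[MTG18]{MTG}
J.~Markdahl, J.~Thunberg and J.~Gon\c{c}alves.
Almost global consensus on the $n$-sphere.
\emph{IEEE Trans. Automat. Control} 63 (2018).

\bibitem[NS09]{NS}
L.~Natile and G.~Savar\'e.
A Wasserstein approach to the one-dimensional sticky particle system.
\emph{SIAM J. Math. Anal.} 41 (2009).

\bibitem[PRY25]{PRY}
Y.~Polyanskiy, P.~Rigollet and A.~Yao.
Synchronization of mean-field models on the circle.
arXiv:2507.22857.

\bibitem[PT86]{PT}
S.~J.~Parke and T.~R.~Taylor.
Amplitude for $n$-gluon scattering.
\emph{Phys. Rev. Lett.} 56 (1986).

\bibitem[Ran01]{Ran}
A.~Rantzer.
A dual to Lyapunov's stability theorem.
\emph{Systems Control Lett.} 42 (2001).

\bibitem[Rig25]{Rig}
P.~Rigollet.
The mean-field dynamics of Transformers.
arXiv:2512.01868.

\end{thebibliography}

\end{document}
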